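# A precision–recall threshold for Pseudo-Labeling Re-Identification under class-conditional pair noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubourvieux et al. analyze Pseudo-Labeling for re-identification (re-ID) as learning from independent image pairs with class-conditional label noise. We ask how far their bound can be improved when the pairs are built from individually clustered images. We assume $K$ equiprobable identities with $K$ large, independent cluster assignments whose law depends only on the identity, and class-conditional pair noise with fixed recall and precision in $(0,1)$. The goal is excess balanced verification error $\varepsilon$ over a class of VC-dimension $d$. We prove three results. (i) If recall is at most $1/4$ and precision is at most $1/5$, then $\Theta(d\sqrt K/\varepsilon^2)$ images are necessary and sufficient. (ii) In every other case, once $d\ge K^{5/2}\log(K/\varepsilon)$, the answer is $\Theta(d/\varepsilon^2)$, as with true identities. For fixed small $\varepsilon$ and every $d$, it is $d+\sqrt K\min(d,K)$ up to a power of $\log K$. (iii) Minimizing the corrected pair loss can require order $d\sqrt K$ images on both sides of the threshold.

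## 1. Introduction

Pseudo-Labeling methods for Unsupervised Domain Adaptive (UDA) re-ID cluster the target images and train on the cluster indices. Dubourvieux, Audigier, Loesch, Ainouz and Canu [1] give a learning bound for this procedure. They treat re-ID as binary classification of pairs, with false-positive noise rate $\rho_{-1}$ and false-negative noise rate $\rho_{+1}$. Pseudo-label quality enters their bound only through the factor $(1-\rho_{+1}-\rho_{-1})^{-1}$.

That bound counts independent pairs drawn from the test distribution. A learner receives images, and among $K$ identities only one pair in $K$ is positive. A rate $\rho_{-1}$ of order $1/K$ barely affects the bound, yet it can make most pseudo-positive pairs wrong. Does the guarantee extend to images without a dependence on $K$? If it does not, how good must a clustering be to replace annotation?

We answer both questions for the balanced verification error, in the model of Sec. 3. Identities are equiprobable, and images are assigned to clusters independently through an unknown identity-dependent channel. The resulting pair labels obey the noise assumption of [1]. The pairwise recall $r\in(0,1)$ and precision $p\in(0,1)$ are fixed, $K$ is large and $\varepsilon$ is small. Our contributions are the following.

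1. **Lower bounds for all learners.** At least order $(d+\sqrt K\min(d,K))/\varepsilon^2$ images are always needed. If $r\le1/4$ and $p\le1/5$, order $d\sqrt K/\varepsilon^2$ images are needed, and this is tight.
2. **Sharpness of both constants.** If $r>1/4$ or $p>1/5$, a learner that does not know the channel succeeds with $O((d+K^{5/2}\log(K/\varepsilon))/\varepsilon^2)$ images. A multiscale version matches the first lower bound for every $d$ at fixed $\varepsilon$, up to $\log^6K$.
3. **Suboptimality of the corrected pair loss.** At every $(r,p)$, its minimizer can have constant excess error with order $d\sqrt K$ images.

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 proves the bounds, and Sec. 5 discusses what they imply for the good practices of [1].

## 2. Related Work

### 2.1. Learning with noisy labels.

The bound of [1] combines the source–target weighting of Ben-David et al. [2] with the unbiased loss of Natarajan et al. [3]. For a known corruption channel, van Rooyen and Williamson [4] obtain upper bounds by inverting the channel and lower bounds from its contraction of divergences. Patrini et al. [5] use such an inverse for multi-class loss correction, and estimate the channel from examples whose class is certain.

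We use both inversion and contraction. The new question here is when the two pair noise rates alone force a well-behaved inverse to exist. Our learners also never need to identify the channel.

### 2.2. Learning from pairs that share images.

Clémençon et al. [6] analyze empirical minimization of U-statistics. Our corrected loss has range of order $K$, so a direct use of their uniform bound gives $O(dK^2/\varepsilon^2)$ images. Vogel et al. [7] study verification with clean labels, with constants that grow as positive pairs become rare. For clean supervised contrastive learning, Hieu and Ledent [8] separate the number of classes from the complexity of the hypothesis class. Our theorem determines when such a separation is possible for verification with pseudo-labels.

The closest noise model is that of Class2Simi [9], which computes pair noise rates from a class transition matrix and proves a generalization upper bound. We know of no earlier threshold in precision and recall for this problem, nor of matching bounds in the number of identities.

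## 3. Notations and concepts for Pseudo-Labeling from images

### 3.1. The verification problem.

An image $X$ has an identity $Y$, which is a function of $X$ and is uniform on $[K]$. Primes denote independent copies. A classifier $h$ maps ordered pairs of images to $\{0,1\}$, where $1$ means "same identity". Its balanced error is
$$\operatorname{err}(h)=\tfrac12\Pr(h(X,X')=0\mid Y=Y')+\tfrac12\Pr(h(X,X')=1\mid Y\ne Y').$$
This is the target risk of [1], with loss bound $1$, when half of the test pairs are positive. Without balancing, always answering "different" would have error $1/K$. We have
$$\operatorname{err}(h)=\frac12-\frac{K}{2(K-1)}F(h),\qquad F(h)=\mathbb E\big[h(X,X')(K\mathbf 1_{Y=Y'}-1)\big].$$
Thus excess error and loss in $F$ agree up to a factor $2$.

### 3.2. Pseudo-labels, recall and precision.

A *channel* is a nonnegative matrix $P=(P_{yc})$ with $K$ rows, countably many columns called *clusters*, and row sums at most $1$. Given $(X,Y)$, the pseudo-label $Z$ equals $c$ with probability $P_{Yc}$. With the remaining probability the image is an outlier, as in DBSCAN, and we write $Z=\bot$. A pair is pseudo-positive if $Z=Z'\neq\bot$.

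Let $J$ be the all-ones matrix. The class-conditional noise assumption of [1] reads
$$PP^\top=G:=\gamma I+bJ,\qquad b=\rho_{-1},\quad\gamma=1-\rho_{+1}-\rho_{-1}.\tag{1}$$
The *recall* is $r=\gamma+b$. The *precision* $p$ is the probability that a pseudo-positive pair is positive. Hence
$$p=\frac r\Lambda,\qquad \Lambda:=\gamma+Kb,\qquad b=\frac{r(1-p)}{p(K-1)}.$$
The eigenvalues of $G$ are $\gamma$ and $\Lambda$.

Throughout, $r,p\in(0,1)$ are fixed and $K$ is large in terms of them. In particular $\gamma\ge r/2$ and $b\asymp1/K$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r$ and $p$.

The *size* of cluster $c$ is $t_c=\sum_yP_{yc}=K\Pr(Z=c)$. The row sums of $P$ and Eq. (1) give
$$\sum_ct_c\le K,\qquad \sum_cP_{yc}t_c=\Lambda\ \text{ for every }y,\qquad\sum_ct_c^2=K\Lambda.\tag{2}$$

**Definition.** The *sample complexity* $n^*(d,K,\varepsilon)$ is the least $n$ with the following property. For every countable class $\mathcal H$ of VC-dimension at most $d$, some learner maps $n$ independent copies of $(X,Z)$ to a classifier $\hat h$ such that
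$$\mathbb E\operatorname{err}(\hat h)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon$$
for every law of $(X,Y)$ as above and every channel satisfying (1). The learner knows $\mathcal H,K,r,p$. It may be randomized and may output a classifier outside $\mathcal H$.

### 3.3. Corrected empirical scores.

Let $W$ be a bounded matrix indexed by clusters, extended by zero at $\bot$. On a *block* of $2n$ images, split into two halves, define
$$\hat F_W(h)=\frac1{n^2}\sum_{i,j\le n}h(X_i,X_j')\,k_W(Z_i,Z_j'),\qquad k_W(z,z')=\frac{KW_{zz'}-\Lambda}{\gamma}.$$
Maximizing $\hat F_I$ is the same as minimizing the corrected pair loss of [1, 3], weighted for the balanced error.

For a matrix, $\|\cdot\|_1$ is the sum of the absolute entries and $\|\cdot\|_F$ is the Frobenius norm. We write $\|\cdot\|_*$ for the largest absolute row or column sum; this norm is submultiplicative. Put $\operatorname{bias}(W)=\|PWP^\top-G\|_1/K$, and define two seminorms by
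$$\sigma(W)^2=\frac1K\sum_ct_c\Big[\Big(\sum_{c'}t_{c'}|W_{cc'}|\Big)^2+\Big(\sum_{c'}t_{c'}|W_{c'c}|\Big)^2\Big],\qquad \tau(W)^2=\frac1K\sum_{c,c'}t_ct_{c'}W_{cc'}^2.$$
Let $I_{\le t}$ be the diagonal indicator of the clusters of size at most $t$. By (2),
$$\sigma(I_{\le t})^2\le2\Lambda t,\qquad\tau(I_{\le t})^2\le\Lambda,\qquad I=I_{\le\sqrt{K\Lambda}}.\tag{3}$$

## 4. Establishing the threshold

We proceed in three steps:

- We show that above the threshold the channel can be inverted using only clusters of bounded size, and we turn this into a learner (Lemmas 1–4).
- We build channels that hide information in two rarely visited clusters, and reduce learning to testing (Lemmas 5 and 6).
- We combine these lemmas in the Theorem.

### 4.1. Preliminary lemmas for the upper bounds.

**Lemma 1 (L1).** If $\mathcal H$ has VC-dimension at most $d$, with $d\geq1$, then
$$\mathbb E\sup_{h\in\mathcal H}|\hat F_W(h)-F(h)|\lesssim\operatorname{bias}(W)+(1+\sigma(W))\sqrt{\frac dn}+\tau(W)\frac{\sqrt{dK}}n.$$

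We recall two results before the proof.

**Haussler's bound [10].** Under any probability measure and for $0<\eta\le1$, the class $\mathcal H$ has a cover of size at most $e(d+1)(2e/\eta)^d$ within disagreement probability $\eta$.

**Maximal inequality [11, Thm. 2.14.1].** Let $\mathcal G$ be a countable class with envelope $g$. The expected uniform deviation of its empirical means on $n$ independent points is at most a universal constant times
$$\sqrt{\mathbb Eg^2/n}\ \sup_Q\int_0^1\sqrt{1+\log\mathcal N(\eta\|g\|_{L_2(Q)},\mathcal G,L_2(Q))}\,d\eta.$$
Here $\mathcal N$ is the covering number and $Q$ ranges over discrete probability measures.

*Proof.* Write $k=k_W$. Given the two images, the mean of $k(Z,Z')$ differs from $K\mathbf 1_{Y=Y'}-1$ by $\frac K\gamma(PWP^\top-G)_{YY'}$. Hence $|\mathbb E\hat F_W(h)-F(h)|\le\operatorname{bias}(W)/\gamma$.

For the fluctuations we average over one argument, in the manner of Nolan and Pollard [12]. Given a probability measure $\nu$ on points $(x',z')$, set
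$$g_h(x,z)=\int h(x,x')k(z,z')\,d\nu,\qquad g(z)=\int|k(z,z')|\,d\nu.$$
By Cauchy–Schwarz, $|g_h-g_{h'}|^2\le g\int|k|\mathbf 1_{h\ne h'}\,d\nu$. Therefore
$$\|g_h-g_{h'}\|_{L_2(Q)}^2\le\|g\|_{L_2(Q)}^2\,\tilde Q(h\ne h'),$$
where $\tilde Q$ is the probability measure proportional to $g|k|\,d\nu\,dQ$. The two recalled results bound the expected uniform deviation of $\{g_h\}$ by $O(\sqrt{d\,\mathbb Eg^2/n})$.

Let $\bar F(h)$ be the conditional mean of $\hat F_W(h)$ given the second half. To bound $\hat F_W-\bar F$, condition on that half and take $\nu$ to be its empirical measure. Averaging over that half gives
$$\mathbb Eg^2\le\mathbb E\big(\mathbb E[\,|k|\mid Z]\big)^2+\mathbb Ek^2/n\lesssim1+\sigma(W)^2+K\tau(W)^2/n.$$
To bound $\bar F-\mathbb E\hat F_W$, exchange the two arguments and take $\nu$ to be the true law. Then $\mathbb Eg^2\lesssim1+\sigma(W)^2$. Jensen's inequality and the triangle inequality finish the proof. ∎

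The constants $1/4$ and $1/5$ arise in the next lemma.

**Lemma 2 (L2).** Suppose that $r>1/4$ or $p>1/5$. There is $T=T(r,p)\ge1$ such that every channel satisfying (1) has a right inverse $R$ with
$$PR=I,\qquad\|R\|_*\lesssim1,$$
whose rows vanish outside $S=\{c:1/T\le t_c\le T\}$.

*Proof.* Note that $p>1/5$ means $\Lambda<5r$. Choose $T$ so large that $a=r-(1+\Lambda)/T$ satisfies $a>1/4$ or $5a>\Lambda$. For large $K$ we have $b<T^{-2}$ and $\gamma\ge a$.

Obtain $Q$ from $P$ by zeroing the columns outside $S$. Obtain $A$ from $P$ by keeping only the entries with $P_{yc}\ge1/T$ and $t_c\le T$. Then $0\le A\le Q\le P$ entrywise.

Two entries in one column of $P$ have product at most $b$. So each column of $A$ has at most one nonzero entry, and $D=AA^\top$ is diagonal. Each row of $P$ has squared norm $r$. Entries below $1/T$ contribute at most $1/T$ to it, and columns with $t_c>T$ contribute at most $\Lambda/T$ by (2). Thus $D_{yy}\ge a$ for all $y$.

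Fix a unit vector $v$ and let $\zeta=\|Q^\top v\|_2$. We show that $\zeta\gtrsim1$.

*Case $5a>\Lambda$.* We may assume $\zeta\le2\sqrt a$. Let $u=|v|$ entrywise. Nonnegativity gives
$$\|(P-Q)^\top u\|_2^2\ge\|(P-Q)^\top v\|_2^2=v^\top Gv-\zeta^2\ge a-\zeta^2.$$
It also gives, entrywise,
$$Q^\top u\ge|A^\top v|+|(Q-A)^\top v|\ge|2A^\top v-Q^\top v|.$$
Hence $\|Q^\top u\|_2\ge2\sqrt a-\zeta$. Adding the two contributions,
$$\Lambda\ge u^\top Gu\ge a-\zeta^2+(2\sqrt a-\zeta)^2=5a-4\sqrt a\,\zeta.$$
So $\zeta\ge(5a-\Lambda)/(4\sqrt a)$.

*Case $a>1/4$.* Let $N=(P-A)A^\top D^{-1}$. Its diagonal vanishes and its other entries lie in $[0,b/a]$. Each row of $P-A$ sums to at most $1-\sqrt a$. Each row of $A^\top D^{-1}$ has at most one nonzero entry, which is at most $1/\sqrt a$. So the row sums of $N$ are at most $\omega=(1-\sqrt a)/\sqrt a<1$.

The vector $w=v+N^\top v=D^{-1}AQ^\top v$ satisfies $\|w\|_2\le\zeta/\sqrt a$. Moreover $(1-\omega)\|v\|_1\le\|w\|_1\le\sqrt K\|w\|_2$. Therefore
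$$1\le\|w\|_2+\|N^\top v\|_2\le\|w\|_2+\sqrt K\,\frac ba\|v\|_1\le\Big(1+\frac{Kb}{a(1-\omega)}\Big)\frac\zeta{\sqrt a}.$$

*The inverse.* In both cases $\Gamma=QQ^\top$ has smallest eigenvalue $\gtrsim1$. Write $\Gamma=\Gamma_0+E$, where $\Gamma_0$ is its diagonal. The diagonal entries are at least $a$, and the entries of $E$ lie in $[0,b]$. In the identity
$$\Gamma^{-1}=\Gamma_0^{-1}-\Gamma_0^{-1}E\Gamma_0^{-1}+\Gamma_0^{-1}E\Gamma^{-1}E\Gamma_0^{-1},$$
the last two terms have entries $O(b+Kb^2)=O(1/K)$. Hence $\|\Gamma^{-1}\|_*\lesssim1$. Since $\|Q\|_*\le T$ and $PQ^\top=\Gamma$, we can take $R=Q^\top\Gamma^{-1}$. ∎

By (2), $|S|\le TK$. For any matrix $W$ supported on $S\times S$, the definitions and Cauchy–Schwarz give
$$\sigma(W)+\tau(W)\lesssim\min(\|W\|_*,\|W\|_F),\qquad\|PWP^\top\|_1/K\lesssim\|W\|_F.\tag{4}$$

Large clusters increase $\sigma$. Lemma 2 lets us simulate their contribution from $S$, but the simulation depends on the unknown channel. The next lemma gives it a short description.

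**Lemma 3 (L3).** Suppose that $r>1/4$ or $p>1/5$, and let $0<\varepsilon<1$. Put
$$L=\lceil\log_2K\rceil,\qquad T_\ell=2^\ell\varepsilon^{-1/2},\qquad\eta=\varepsilon^2/(L^2\sqrt K).$$
There are vectors $\varphi_c,\varphi_c'\in\eta\mathbb Z^S$, indexed by the clusters with $t_c>T_0$, such that
$$\sum_ct_c(\|\varphi_c\|_1+\|\varphi'_c\|_1)\lesssim K\tag{5}$$
and such that the matrices $W_\ell=I_{\le T_\ell}+\sum_{t_c>T_\ell}\varphi_c\varphi_c'^\top$, for $0\le\ell\le L$, satisfy
$$W_L=I,\qquad\sum_{\ell=0}^L\operatorname{bias}(W_\ell)\lesssim\varepsilon,\qquad\sigma(W_\ell)^2\lesssim T_\ell,\qquad\tau(W_\ell)\lesssim1.$$

*Proof.* Let $P_c$ be column $c$ of $P$. Obtain $q_c$ by setting one largest entry of $P_c$ to zero. Then $\|q_c\|_\infty\le\sqrt b$. The removed entry is at most $\Lambda/t_c$ by (2), so
$$\|P_cP_c^\top-q_cq_c^\top\|_1\le2\Lambda.\tag{6}$$
Set $\psi_c=Rq_c$. By Lemma 2, $P\psi_c=q_c$, $\|\psi_c\|_\infty\lesssim K^{-1/2}$ and $\|\psi_c\|_1\lesssim t_c$.

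We use standard randomized rounding. Rounding a number $x$ without bias to an adjacent multiple of $\eta$ gives mean absolute value $|x|$ and variance at most $\eta|x|$. Let all the $\varphi_c,\varphi_c'$ be independent coordinatewise roundings of $\psi_c$. Then (5) holds in expectation, by (2).

A product of independent roundings of $x$ and $x'$ has variance at most $\eta|x||x'|(|x|+|x'|+\eta)$. So the centered matrices $E_\ell=\sum_{t_c>T_\ell}(\varphi_c\varphi_c'^\top-\psi_c\psi_c^\top)$ satisfy
$$\mathbb E\|E_\ell\|_F^2\lesssim\eta K^{-1/2}\sum_c\|\psi_c\|_1^2\lesssim\eta\sqrt K=\varepsilon^2/L^2.$$
By Markov's inequality, some realization satisfies both (5) and $\sum_\ell\|E_\ell\|_F\lesssim\varepsilon$. Fix it and write
$$W_\ell=I_{\le T_\ell}+R\Big(\sum_{t_c>T_\ell}q_cq_c^\top\Big)R^\top+E_\ell.$$
The matrix in parentheses lies entrywise between $0$ and $G$, so the middle term has $\|\cdot\|_*\lesssim1$. The bounds on $\sigma$ and $\tau$ follow from (3) and (4).

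At most $K\Lambda/T_\ell^2$ clusters have size above $T_\ell$. Thus (4) and (6) give $\operatorname{bias}(W_\ell)\lesssim4^{-\ell}\varepsilon+\|E_\ell\|_F$, which sums to $O(\varepsilon)$. Finally, $T_L\ge K$ gives $W_L=I$. ∎

The learner selects among such descriptions one scale at a time, in the spirit of chaining.

**Lemma 4 (L4).** Let $\mathcal V_1,\dots,\mathcal V_L$ be finite lists of bounded matrices, with $|\mathcal V_\ell|\le2^{d_\ell}$ and $d_\ell\ge1$. Put $d_0=d$ and let $n_0,\dots,n_L\ge K$. There is a learner that uses these lists and $2\sum_\ell n_\ell$ images and has the following guarantee. For all fixed $W_0,\dots,W_L$ with $W_L=I$ and $W_{\ell-1}-W_\ell\in\mathcal V_\ell$, its expected excess error is
$$\lesssim\sum_{\ell=0}^L\Big[\operatorname{bias}(W_\ell)+\big(1+\sigma(W_\ell)+\tau(W_\ell)\big)\sqrt{d_\ell/n_\ell}\Big].$$

*Proof.* Take independent blocks of $2n_\ell$ images. For each $W$, let $h_0(W)$ maximize $\hat F_W$ over $\mathcal H$ on block $0$. Recursively, let $h_\ell(W)$ maximize $\hat F_W$ on block $\ell$ over
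$$\{h_{\ell-1}(W+V):V\in\mathcal V_\ell\}.$$
The learner outputs $h_L(I)$.

For $W=W_\ell$, the displayed class contains $h_{\ell-1}(W_{\ell-1})$. It is independent of block $\ell$ and has VC-dimension at most $d_\ell$. So $F(h_{\ell-1}(W_{\ell-1}))-F(h_\ell(W_\ell))$ is at most twice the supremum of $|\hat F_{W_\ell}-F|$ over this class. The same argument over $\mathcal H$ bounds $\sup_{\mathcal H}F-F(h_0(W_0))$. Apply Lemma 1, use $n_\ell\ge K$, and sum. ∎

### 4.2. Preliminary lemmas for the lower bounds.

**Lemma 5 (L5).** Let $s\in[-1,1]^K$ have sum zero, let $\kappa=\|s\|_2^2/K$, and let $0\le\theta<1$. Assume
$$4\theta+(1-\kappa)\theta^2\le\frac{1-p}p,\qquad\sqrt\gamma\,(1+\theta)+\sqrt{2b}\le1.\tag{7}$$
Put $g=\gamma(2\theta-\kappa\theta^2)/K$ and $B=b-\gamma(2\theta+\theta^2)/K$. Then $0\le g\le B\le b$, and
$$P_{yc}=\sqrt\gamma\Big(\mathbf 1_{y=c}+\frac{\theta(1-s_ys_c)}K\Big)\quad(c\in[K]),\qquad P_{y,\pm}=\sqrt{B/2}\pm\sqrt{g/2}\,s_y$$
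defines a channel satisfying (1). If the identity has law $w$, then
$$\Pr(Z=c)=\sqrt\gamma\Big(w_c+\frac{\theta(1-s_c\langle s,w\rangle)}K\Big),\qquad\Pr(Z=\pm)=\sqrt{B/2}\pm\sqrt{g/2}\,\langle s,w\rangle.\tag{8}$$
The probability of $\bot$ depends on neither $w$ nor $s$.

*Proof.* We have $Kb/\gamma\ge(1-p)/p$, so the first condition in (7) gives $B\ge g$. Hence $P\ge0$. Every row sums to $\sqrt\gamma(1+\theta)+\sqrt{2B}\le1$.

Since $Js=0$, the first $K$ columns contribute
$$\gamma\Big(I+\frac\theta K(J-ss^\top)\Big)^2=\gamma I+(b-B)J-g\,ss^\top$$
to $PP^\top$. The last two contribute $BJ+g\,ss^\top$. This proves (1), and (8) follows by averaging the rows. ∎

The two clusters $\pm$ have total probability $O(K^{-1/2})$. This is the source of the factor $\sqrt K$.

Our hard instances are described by finitely many image *types* $x$. Let $w_x$ be the law of the identity given the type, and set $\Delta(x,x')=K\langle w_x,w_{x'}\rangle-1$. If $h$ depends only on types, then $F(h)=\mathbb E[h\Delta]$.

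To make the identity a function of the image, split $[KN_0]$ into $K$ equal parts, one per identity. An image consists of its type and a *tag* drawn uniformly from the part of its identity.

**Lemma 6 (L6).** Let $1\le m\le d$ and $\iota>0$. Suppose that for each $\delta\in(0,1/2]$ there are instances indexed by $\xi\in\{\pm1\}^m$, with uniform identities and channels satisfying (1), such that:

- **(H1)** They share one law of types. Two types $(0,\pm)$ have probability $1/4$ each. For $j\in[m]$, two types $(j,\pm)$ each have probability in $[\frac1{16m},\frac1{4m}]$.
- **(H2)** $\xi_j\,\Delta((j,+),(0,+))\gtrsim\delta$.
- **(H3)** Flipping $\xi_j$ changes the law of $Z$ given the type only at $(j,\pm)$, and there by $\chi^2$-divergence $O(\iota\delta^2)$.

Then $n^*\gtrsim m/(\iota\varepsilon^2)$ for $\varepsilon\le\varepsilon_0(r,p)$.

*Proof.* We use Assouad's method [13]. Let $h_\xi=\mathbf 1_{\Delta>0}$ in instance $\xi$, and let $\mathcal H=\{h_\xi\}$. This class has VC-dimension at most $m$. For any classifier $h$ on types,
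$$F(h_\xi)-F(h)=\mathbb E\big[|\Delta|\mathbf 1_{h\ne h_\xi}\big]\gtrsim\frac\delta m\,\#\{j:h((j,+),(0,+))\ne\mathbf 1_{\xi_j=1}\}.$$

First consider a learner that sees no tags. The Kullback–Leibler divergence is at most the $\chi^2$-divergence. So flipping one sign changes the law of $n$ observations by Kullback–Leibler divergence $O(n\iota\delta^2/m)$.

If $n\le c_1m/(\iota\delta^2)$ for a small constant $c_1$, Pinsker's inequality bounds the total variation by $1/2$. For uniform $\xi$, every sign is then guessed wrongly with probability at least $1/4$. The average excess error is at least $c_2\delta$, for a constant $c_2>0$.

Now restore the tags, choosing their partition uniformly at random. The $n$ training tags and two test tags are distinct except with probability at most $(n+2)^2/N_0$. When distinct, they form a uniform sequence of distinct tags, whatever the types, identities and pseudo-labels. A learner without tags can simulate such a sequence.

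For large $N_0$, every learner therefore has excess error at least $c_2\delta/2$ for some $\xi$ and some partition. Take $\delta=4\varepsilon/c_2$. ∎

### 4.3. The sample complexity of Pseudo-Labeling re-ID.

**Theorem.** Fix $r,p\in(0,1)$. There are $K_0,\varepsilon_0>0$ such that, in the model of Sec. 3, the following hold for all $K\ge K_0$, $d\ge1$ and $0<\varepsilon\le\varepsilon_0$.

**(a)** In all cases,
$$\frac{d+\sqrt K\min(d,K)}{\varepsilon^2}\lesssim n^*\lesssim\frac{d\sqrt K}{\varepsilon^2}.$$
The lower bound $d/\varepsilon^2$ holds even if the true training identities are revealed.

**(b)** If $r\le1/4$ and $p\le1/5$, then $n^*\asymp d\sqrt K/\varepsilon^2$. The lower bound holds even if the channel is known.

**(c)** If $r>1/4$ or $p>1/5$, then
$$n^*\lesssim\min\Big\{\frac{d+K^{5/2}\log(K/\varepsilon)}{\varepsilon^2},\ \ \frac d{\varepsilon^{5/2}}+\frac{K^{3/2}\log^6K}{\varepsilon^4}\Big\}.$$

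*Proof.* For the upper bounds it suffices to reach excess error $O(\varepsilon)$ and then rescale $\varepsilon$.

**Upper bound in (a).** By Lemma 1 and (3), a maximizer of $\hat F_I$ has expected excess error $O(K^{1/4}\sqrt{d/n}+\sqrt{dK}/n)$. Take $n=\lceil d\sqrt K/\varepsilon^2\rceil$.

**First construction: part (b) and the bound $d/\varepsilon^2$.** Let $s$ have $\lfloor K/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $K$ is odd. Then $\kappa\ge1-1/K$.

Take $m=d$. The types $(0,\pm)$ have probability $1/4$ each, and the types $(j,\pm)$ have probability $1/(4d)$ each. Set
$$w_x(y)=\frac{1+\alpha_xs_y}K,\qquad\alpha_{(0,\pm)}=\pm1,\qquad\alpha_{(j,\pm)}=\pm\delta\xi_j.$$
The identity is uniform and $\Delta(x,x')=\kappa\alpha_x\alpha_{x'}$. This gives (H1) and (H2).

Use the channel of Lemma 5, which here does not depend on $\xi$. By (8),
$$\Pr(Z=c\mid x)=\frac{\sqrt\gamma}K\big(1+\theta+(1-\theta\kappa)\alpha_xs_c\big),\qquad\Pr(Z=\pm\mid x)=\sqrt{B/2}\pm\sqrt{g/2}\,\kappa\alpha_x.$$
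For $|\alpha_x|\le1/2$, these are at least $\sqrt\gamma/(2K)$ and $\frac12\sqrt{B/2}$ respectively. Since $g/\sqrt B\le\sqrt b$, condition (H3) holds with
$$\iota=(1-\theta\kappa)^2+K^{-1/2}.$$

The choice $\theta=0$ satisfies (7) for large $K$, and Lemma 6 gives $n^*\gtrsim d/\varepsilon^2$. If $Y$ is also observed, the divergence in (H3) is that between the laws $(1\pm\delta s)/K$. It is still $O(\delta^2)$, so the same bound follows.

If $r\le1/4$ and $p\le1/5$, take $\theta=1-K^{-1/4}$. For large $K$,
$$4\theta+\frac1K\le4\le\frac{1-p}p,\qquad\sqrt\gamma(1+\theta)+\sqrt{2b}\le1-\tfrac12K^{-1/4}+O(K^{-1/2})\le1.$$
So (7) holds. Now $\iota\lesssim K^{-1/2}$, and Lemma 6 proves (b).

**Second construction: the rest of (a).** Here the channel varies with $\xi$. Fix a constant $\theta\in(0,1/4]$ with $5\theta\le(1-p)/p$ and $\sqrt r(1+\theta)<1$. For large $K$, condition (7) then holds for every $s$.

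Let $m=\min(d,\lfloor K/4\rfloor)$ and $M=\lfloor K/(4m)\rfloor$. Choose disjoint sets of identities $U_{(0,\pm)}$ of size $\lfloor K/4\rfloor$, and $U_{(j,\pm)}$ of size $M$ for $j\in[m]$. Let $U_\star$ be the complement of the union of the sets with $j\ge1$.

Let $s^0$ equal $\pm1$ on $U_{(0,\pm)}$ and zero elsewhere. Let $s$ equal $\pm\delta\xi_j$ on $U_{(j,\pm)}$ and agree with $s^0$ on $U_\star$. Then $s$ has sum zero, and $\kappa$ does not depend on $\xi$.

We give each type a probability and an auxiliary law $\mu_x$ on identities, neither depending on $\xi$:

- The type $x=(0,\pm)$ has probability $1/4$, and $\mu_x=(1\pm s^0/2)/K$.
- The type $x=(j,\pm)$ or $x=\star$ has probability $|U_x|/(2K)$, and $\mu_x=\frac12\mathrm{Unif}(U_x)+\frac12\mathrm{Unif}([K])$.

This gives (H1). The numbers $\alpha_x=\langle s,\mu_x\rangle$ are
$$\alpha_{(0,\pm)}=\pm\lfloor K/4\rfloor/K,\qquad\alpha_{(j,\pm)}=\pm\delta\xi_j/2,\qquad\alpha_\star=0.$$
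Define
$$w_x=\mu_x+\frac{\nu\alpha_x}K\,s,\qquad\nu=\frac\theta{1-\theta\kappa}\le\frac13.$$
Each $w_x$ is a probability vector, because $\mu_x\ge1/(2K)$ entrywise. The identity is uniform, because the $\mu_x$ average to the uniform law and the $\alpha_x$ average to zero.

Since $K\langle\mu_{(j,+)},\mu_{(0,+)}\rangle=1$, we obtain
$$\Delta((j,+),(0,+))=(2\nu+\kappa\nu^2)\,\alpha_{(j,+)}\alpha_{(0,+)}.$$
This gives (H2). Next, $\langle s,w_x\rangle=(1+\nu\kappa)\alpha_x$ and $\nu=\theta(1+\nu\kappa)$. The terms in $s_c$ therefore cancel in (8):
$$\Pr(Z=c\mid x)=\sqrt\gamma\,\big(\mu_x(c)+\theta/K\big),\qquad\Pr(Z=\pm\mid x)=\sqrt{B/2}\pm\sqrt{g/2}\,(1+\nu\kappa)\alpha_x.$$
The sign $\xi_j$ appears only in the last two probabilities, and only at $x=(j,\pm)$, where $|(1+\nu\kappa)\alpha_x|\le\delta\le1/2$. So (H3) holds with $\iota=K^{-1/2}$. Lemma 6 gives $n^*\gtrsim\sqrt K\min(d,K)/\varepsilon^2$.

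**Upper bounds in (c).** Take $T,S,R$ from Lemma 2. First draw $O(K\log(K/\varepsilon))$ images, and let $\hat S$ be the set of clusters with empirical frequency at least $1/(2TK)$. Then $|\hat S|\le2TK$.

At most $TK$ clusters have $t_c\ge1/T$. By Chernoff's bound and a union bound, $\hat S$ contains all of them with probability at least $1-\varepsilon$. Condition on such an $\hat S$; failure adds at most $\varepsilon$ to the error. The lists below are built from $\hat S$ without knowledge of $P$.

*First bound.* The matrix $RGR^\top$ is supported on $S\times S$, has zero bias and satisfies $\|RGR^\top\|_*\lesssim1$. Round its entries toward zero to multiples of $\varepsilon/K$, obtaining $W_0$. The rounding error has Frobenius norm $O(\varepsilon)$. By (4), $\operatorname{bias}(W_0)\lesssim\varepsilon$ and $\sigma(W_0)+\tau(W_0)\lesssim1$.

Let $\mathcal V_1$ consist of all $W-I$, where $W$ is supported on $\hat S\times\hat S$ and has entries on this grid, bounded by a sufficiently large constant. It contains $W_0-I$, and we may take $d_1\asymp K^2\log(K/\varepsilon)$. Apply Lemma 4 and (3) with
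$$L=1,\qquad n_0=\lceil d/\varepsilon^2\rceil+K,\qquad n_1=\lceil d_1\sqrt K/\varepsilon^2\rceil.$$

*Second bound.* Use the matrices of Lemma 3, and let $\mathcal C_\ell=\{c:T_{\ell-1}<t_c\le T_\ell\}\subseteq\hat S$. With $e_c$ the standard basis vectors,
$$W_{\ell-1}-W_\ell=\sum_{c\in\mathcal C_\ell}(\varphi_c\varphi_c'^\top-e_ce_c^\top).$$
This matrix is determined by the indicator of $\mathcal C_\ell$ and by the arrays $(\varphi_c/\eta)_{c\in\mathcal C_\ell}$ and $(\varphi'_c/\eta)_{c\in\mathcal C_\ell}$, padded with zeros to $\hat S\times\hat S$. Together they form an integer vector with $O(K^2)$ coordinates. By (2) and (5), its $\ell_1$-norm is $O(K/(\eta T_\ell))$.

Let $\mathcal V_\ell$ contain the matrices encoded by all such vectors. There are at most $(2q+1)^u$ integer vectors with $q$ coordinates and $\ell_1$-norm at most $u$. Hence we may take
$$d_\ell\lesssim\frac{KL}{\eta T_\ell}=\frac{K^{3/2}L^3}{\varepsilon^2T_\ell}.$$
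The factor $1/T_\ell$ offsets $\sigma(W_\ell)^2\lesssim T_\ell$. Choose
$$n_0=\lceil d\varepsilon^{-5/2}\rceil+K,\qquad n_\ell=\lceil K^{3/2}L^5/\varepsilon^4\rceil\quad(1\le\ell\le L).$$
In Lemma 4, the biases sum to $O(\varepsilon)$. The fluctuation term is $O(\varepsilon)$ for $\ell=0$ and $O(\varepsilon/L)$ for each other $\ell$. Summing the block sizes proves the second bound. ∎

### 4.4. The corrected pair loss does not benefit from the threshold.

**Proposition.** Fix $r,p\in(0,1)$, let $K$ be large and let $d\ge1$. There are a class of VC-dimension $d$ and an instance such that, for $d\le n\le d\sqrt K$, every maximizer of $\hat F_I$ on $2n$ images has expected excess error $\gtrsim1$.

*Proof.* Use the first construction with $\theta=0$, $\xi=(1,\dots,1)$ and $\delta=(1-p)/2$. Let $\mathcal H$ consist of all classifiers on types that vanish outside the $d$ pairs $((j,+),(0,+))$. An image falls in one of the clusters $\pm$ with probability $\pi=\sqrt{2b}$, independently of its type and identity.

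Fix $j$ and consider the following event. The first half contains type $(j,+)$, none of its images of that type falls in a cluster $\pm$, and the second half contains type $(0,+)$. This event has probability $\gtrsim1$, since $n\ge d$ and $n\pi/d=O(1)$.

Condition on this event and on all types. Each cross pair of types $((j,+),(0,+))$ is pseudo-positive with probability
$$\frac{\gamma(1+\kappa\delta)}{K(1-\pi)}\le\frac\Lambda K\cdot\frac{p(1+\delta)}{1-\pi}.$$
The last factor is bounded away from $1$ for large $K$, since $p(3-p)/2<1$.

By Markov's inequality, with probability $\gtrsim1$ the pseudo-positive fraction of these pairs is below $\Lambda/K$. Their total weight in $\hat F_I$ is then negative, so every maximizer answers $0$ on them. This loses $\kappa\delta/(16d)$ in $F$. Summing over $j$ finishes the proof. ∎

## 5. Interpretation of the bounds and consequences for good practices

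### 5.1. The noise term.

For $d\ge K^{5/2}\log(K/\varepsilon)$, the Theorem gives the sample complexity up to constants:

| | $p\le1/5$ | $p>1/5$ |
|---|---|---|
| $r\le1/4$ | $d\sqrt K/\varepsilon^2$ | $d/\varepsilon^2$ |
| $r>1/4$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |

The noise term of [1] depends on the pseudo-labels only through $\gamma=r-O(1/K)$. At recall $0.2$, it is asymptotically the same for precision $0.19$ and for precision $0.21$. Yet the required numbers of images differ by a factor of order $\sqrt K$.

This does not contradict [1], because independent balanced pairs cannot be sampled without knowing the identities. It shows that a tight bound in terms of images must involve both $K$ and the precision.

### 5.2. Outlier Filtering and loss correction.

The lower bounds apply to every function of the sample. No filtering, refinement, loss bounding or regularization removes the factor $\sqrt K$ below the threshold in the worst case.

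Above the threshold, the corrected pair loss can be improved by that whole factor for rich classes. The improvement uses the cluster indices to rebuild the contribution of large clusters from clusters of bounded size.

If the channel is known and lies above the threshold, Lemma 1 with $W=RGR^\top$ needs only $O(d/\varepsilon^2+\sqrt{dK}/\varepsilon)$ images. For $d\ge K$, the term $K^{3/2}$ in part (a) is therefore a cost of not knowing the channel.

### 5.3. Scope.

Our results concern the pseudo-label part of the bound in [1]. The lower bounds remain valid with any amount of labeled data from a fixed source domain, since such data are independent of the hidden signs. We do not assume a small ideal joint error, and we do not address the Domain Discrepancy term.

The hard instances are agnostic, and our learners are not computationally efficient. The model excludes unequal identity frequencies and the dependence created by fitting a clustering to the training sample itself.

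## 6. Conclusion

With many equiprobable identities, independent cluster assignments and class-conditional pair noise, pseudo-labels match true identities in worst-case sample complexity for sufficiently rich classes exactly when recall exceeds $1/4$ or precision exceeds $1/5$. Otherwise they cost a factor $\sqrt K$. One gap remains above the threshold. We have not shown that $(d+K^{3/2})/\varepsilon^2$ images suffice uniformly in $\varepsilon$ and without logarithmic factors.
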